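# A Short Convergence Proof for the Jiao–Chen Linearizing Method for Sums of Linear Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiao and Chen constructed an affine underestimator for a weighted sum of linear ratios whose numerators and denominators are positive on an initial rectangle. Their main theorem says that its error tends to zero with the diameter of the subrectangle on which it is built. We prove this theorem by using one limit twice, without computing or estimating any approximation error. We then deduce directly that their branch and bound algorithm converges. With zero tolerance, it either stops at a global minimizer or produces a sequence whose accumulation points are global minimizers. With tolerance $\varepsilon>0$, it stops at an $\varepsilon$-optimal point.

## 1. Introduction

The subject of this paper is the problem

$$
(\mathrm{SLRC}):\quad
\begin{cases}
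\min & H(x)=\displaystyle\sum_{j=1}^p\delta_jH_j(x),\qquad H_j(x)=\dfrac{t_j(x)}{s_j(x)},\\[2mm]
\text{s.t.} & x\in D=\{x\in\mathbb R^n\mid Ax\le b,\ x\ge0\}.
\end{cases}
\tag{1}
$$

The functions $t_j,s_j$ are affine, the real weights $\delta_j$ may have either sign, and $D$ is nonempty and compact. Let $X^0$ be the smallest rectangle containing $D$. Throughout the paper we assume that

$$
t_j>0\quad\text{and}\quad s_j>0\quad\text{on }X^0,\qquad j=1,\dots,p. \tag{2}
$$

This is the assumption under which the logarithms in Jiao and Chen's method are defined. It can be arranged whenever no denominator vanishes on $X^0$: change the signs of $t_j$ and $s_j$ if necessary, and add a large multiple of $s_j$ to $t_j$. This changes $H$ only by a constant.

Such problems arise in cluster analysis [1] and bond portfolio selection [2], and they can have local minima that are not global. For unit weights, Wang et al. [3] gave a branch and bound method based on linear relaxation. Shen and Wang [4] allowed general weights, and Gao and Jin [5] derived bounds from envelopes of bilinear terms. Jiao and Chen [6] wrote $H_j=\exp(\ln t_j-\ln s_j)$ and replaced first the logarithms and then the exponential by lines.

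The main result of [6], Theorem 1, is that the resulting error vanishes as the rectangle shrinks. Its proof, formulas (23)–(51) there, splits the error into four logarithmic gaps and two exponential gaps. Each gap is maximized in closed form, the limits of the maxima are evaluated, and two further estimates carry the logarithmic gaps through the exponential. Convergence of the algorithm, Theorem 2 of [6], is then obtained from a general theorem of Horst and Tuy [7].

We know of no other proof for this particular relaxation. The closest general results concern McCormick's relaxations of composite functions [8]. Scott et al. [9] studied their convergence on shrinking rectangles, and Bompadre and Mitsos [10] proved rules for their order of convergence. Zha et al. [11] recently gave an analysis of this kind for separable estimators. That route requires a composition theorem and a verification of its hypotheses for the elementary estimators.

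Our aim is a proof that needs neither the six maximizations nor a composition theorem. Every line in the construction has the form $z\mapsto\varphi(u)+\varphi'(c)(z-u)$, with $u$ and $c$ in the interval where the line is used. If that interval shrinks to a point $z^*$, the values of the line tend to $\varphi(z^*)$. Using this once for $\ln$ and once for $\exp$ proves the theorem.

The relaxation and the algorithm are due to Jiao and Chen. Following shrinking ranges through a formula is a basic idea of interval analysis [12] and also underlies [9]. A secant paired with its parallel tangent is familiar from affine arithmetic [13]. Our contribution is the short proof of Theorem 1 that these ideas allow. The proof of Theorem 2 is the standard argument for best-bound search (compare [7]), written out in full. No cited result is used in either proof.

Section 2 gives the construction and proves the main theorem, and Section 3 treats the algorithm. Section 4 contains an example, Section 5 two extensions, and Section 6 closing remarks.

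## 2. The Linearizing Method

Fix a rectangle $X=[\underline x,\overline x]\subseteq X^0$, and let $w(X)=\|\overline x-\underline x\|$ be its Euclidean diameter. Let $\varphi$ be $\ln$ or $\exp$, and let $g$ be an affine function whose range $g(X)=[\alpha,\beta]$ lies in the domain of $\varphi$. By the mean value theorem and the strict monotonicity of $\varphi'$, there is exactly one $c\in[\alpha,\beta]$ with

$$
\varphi(\beta)-\varphi(\alpha)=\varphi'(c)(\beta-\alpha).
$$

The secant of $\varphi$ over $[\alpha,\beta]$ and the tangent parallel to it give two affine functions on $X$:

$$
S_\varphi g=\varphi(\alpha)+\varphi'(c)(g-\alpha),\qquad
T_\varphi g=\varphi(c)+\varphi'(c)(g-c). \tag{3}
$$

For each $j$, define

$$
\begin{aligned}
Z_j&=S_{\ln}t_j-T_{\ln}s_j, &\qquad L_j&=T_{\exp}Z_j,\\
Y_j&=T_{\ln}t_j-S_{\ln}s_j, & U_j&=S_{\exp}Y_j,
\end{aligned}
\tag{4}
$$

and put

$$
H^L_X=\sum_{\delta_j>0}\delta_jL_j+\sum_{\delta_j<0}\delta_jU_j. \tag{5}
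$$

These are exactly the functions in formulas (10), (13), (17), and (20) of [6]. Indeed, in terms of the secant slope $\kappa=\varphi'(c)$,

$$
T_{\ln}g=\kappa g-1-\ln\kappa,\qquad T_{\exp}g=\kappa(1+g-\ln\kappa).
$$

For $g=t_j,s_j,Z_j,Y_j$, this slope is denoted there by $k_j^1,k_j^2,A_j^1,A_j^2$, respectively. Definition (3) also covers the case $\alpha=\beta$, in which the difference quotients of [6] read $0/0$.

Since $\ln$ is concave, $S_{\ln}g\le\ln g\le T_{\ln}g$ on $X$, and hence $Z_j\le\ln H_j\le Y_j$. Since $\exp$ is convex and increasing,

$$
L_j\le e^{Z_j}\le H_j\le e^{Y_j}\le U_j\quad\text{on }X.
$$

Therefore

$$
H^L_X\le H\quad\text{on }X, \tag{6}
$$

and the linear program

$$
\mathrm{LRP}(X):\qquad \min\{H^L_X(x)\mid x\in D\cap X\}
$$

gives a lower bound for $H$ on $D\cap X$. The main theorem says that the error in (6) vanishes uniformly as the rectangle shrinks.

**Theorem 1** (Jiao and Chen). *Assume (2). For every $\eta>0$ there is $\rho>0$ such that*

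$$
0\le H(x)-H_X^L(x)\le\eta
$$

*for every rectangle $X\subseteq X^0$ with $w(X)\le\rho$ and every $x\in X$.*

*Proof.* The first inequality is (6). If the second assertion fails, there are $\eta>0$, rectangles $X^k\subseteq X^0$ with $w(X^k)\to0$, and points $x^k\in X^k$ at which the error exceeds $\eta$. After passing to a subsequence, $x^k\to x^*\in X^0$.

For an affine function $g$ on $X^k$, possibly depending on $k$, write $g\rightsquigarrow z$ if $\max_{X^k}|g-z|\to0$. Suppose that $g\rightsquigarrow z$, with $z$ in the domain of $\varphi$. The numbers $\alpha$ and $c$ in (3) are values of $g$ on $X^k$, so they also tend to $z$. Since $\varphi$ and $\varphi'$ are continuous, (3) gives

$$
S_\varphi g\rightsquigarrow\varphi(z),\qquad T_\varphi g\rightsquigarrow\varphi(z). \tag{7}
$$

Now $t_j\rightsquigarrow t_j(x^*)>0$ and $s_j\rightsquigarrow s_j(x^*)>0$. Applying (7) in (4), first with $\varphi=\ln$ and then with $\varphi=\exp$, we get

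$$
Z_j,\,Y_j\rightsquigarrow\ln H_j(x^*),\qquad\text{and then}\qquad L_j,\,U_j\rightsquigarrow H_j(x^*).
$$

By (5), $H^L_{X^k}(x^k)\to H(x^*)$. But $H(x^k)\to H(x^*)$ as well, a contradiction. $\square$

## 3. The Algorithm and Its Convergence

Let $LB(X)$ be the optimal value of $\mathrm{LRP}(X)$, and let $x(X)$ be the optimal solution computed. If $D\cap X=\emptyset$, set $LB(X)=+\infty$. For a tolerance $\varepsilon\ge0$, the algorithm of [6] runs as follows.

*Step 1.* Solve $\mathrm{LRP}(X^0)$. Put $k=0$, $x^0=x(X^0)$, $UB_0=H(x^0)$, and $\Xi_0=\{X^0\}$. If $LB(X^0)\ge UB_0-\varepsilon$, discard $X^0$, return $x^0$, and stop.

*Step 2.* Cut $X^k$ into two halves at the midpoint of a longest edge.

*Step 3.* Solve the LRP on each half. Among $x^k$ and the solutions just found, let $x^{k+1}$ have the least value of $H$. Put $UB_{k+1}=H(x^{k+1})$.

*Step 4.* Form $\Xi_{k+1}$ from $\Xi_k$ by replacing $X^k$ with its halves and then discarding every $X$ with $LB(X)\ge UB_{k+1}-\varepsilon$. Increase $k$ by one. If $\Xi_k=\emptyset$, return $x^k$ and stop. Otherwise choose $X^k\in\Xi_k$ with the least value of $LB$, and go to Step 2.

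Let $v^*$ denote the optimal value of (SLRC).

**Theorem 2.** *Assume (2), and let $\varepsilon\ge0$.*

(i) *If the algorithm stops, it returns a point $x^k\in D$ with $H(x^k)\le v^*+\varepsilon$. For $\varepsilon=0$, this is a global minimizer.*

(ii) *If the algorithm does not stop, then $\varepsilon=0$, both $LB(X^k)$ and $UB_k$ tend to $v^*$, and every accumulation point of $\{x^k\}$ or of $\{x(X^k)\}$ is a global minimizer.*

*Proof.* At each stage $k$, the members of $\Xi_k$ and the discarded rectangles together cover $D$. One of them, say $X$, contains a global minimizer, so $LB(X)\le v^*$ by (6). The upper bounds never increase, so if $X$ has been discarded, then

$$
UB_k-\varepsilon\le LB(X)\le v^*. \tag{8}
$$

When the algorithm stops, only discarded rectangles remain. This proves (i).

Suppose that it does not stop. Since $X^k$ was not discarded, $LB(X^k)<UB_k-\varepsilon$. We have $LB(X^k)\le LB(X)$, by the selection rule if $X\in\Xi_k$ and by (8) otherwise. The point $y^k=x(X^k)$ has already been considered in forming $UB_k$, so

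$$
H^L_{X^k}(y^k)=LB(X^k)\le v^*\le UB_k=H(x^k)\le H(y^k). \tag{9}
$$

The $X^k$ are distinct nodes of a binary tree, which has finitely many nodes at each depth. Their depths therefore tend to infinity. Each bisection multiplies the squared diameter by at most $1-3/(4n)$, so $w(X^k)\to0$.

By Theorem 1, the difference between the two ends of (9) tends to zero. Hence every term of (9) tends to $v^*$, and the inequality $\varepsilon<UB_k-LB(X^k)$ forces $\varepsilon=0$. Since $D$ is compact and $H$ is continuous, both $\{x^k\}$ and $\{y^k\}$ have accumulation points, and each of these lies in $D$ and has value $v^*$. $\square$

## 4. An Example

Theorem 2 of [6] speaks of an exact minimizer at termination, and its proof takes the two bounds to be equal. This is the case $\varepsilon=0$ above. The following example shows that the term $\varepsilon$ in (i) cannot be dropped when the tolerance is positive, and that alternative (ii) does occur.

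**Example 1.** Consider

$$
\min\ \frac{x}{3-x}+2\,\frac{3-x}{x}\qquad\text{s.t.}\quad 1\le x\le2.
$$

With $q=x/(3-x)$, the objective is $q+2/q$. Its only minimizer is given by $q=\sqrt2$, that is, $x=6-3\sqrt2$, which is irrational.

Every interval produced by bisection has rational endpoints. If each LRP is solved at a vertex, as in the simplex method, then every $x^k$ is rational and hence not optimal. By Theorem 2, the algorithm stops at a nonoptimal point for every $\varepsilon>0$, and it never stops for $\varepsilon=0$.

## 5. Some Extensions

The proofs above do not use the fact that $D$ is a polyhedron. They apply unchanged to any nonempty compact set $D$, provided that (2) holds and the subproblems over $D\cap X$ are solved exactly. This includes the compact convex feasible sets discussed in [6, Section 5].

The form (3) also yields a rate, which is not stated in [6] and is not needed for Theorems 1 and 2. Quadratic rates are well known for related relaxations [10, 13].

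**Proposition 3.** *Assume (2). There is a constant $C$, depending only on $X^0$ and the data $t_j,s_j,\delta_j$, such that $H-H^L_X\le C\,w(X)^2$ on every rectangle $X\subseteq X^0$. In general, the exponent $2$ cannot be increased.*

*Proof.* Each function in (3) equals $\varphi(u)+\varphi'(c)(g-u)$ for some $u\in[\alpha,\beta]$. For $x\in X$, the mean value theorem gives $\varphi(g(x))=\varphi(u)+\varphi'(\xi)(g(x)-u)$ with $\xi\in[\alpha,\beta]$. The two expressions differ by at most

$$
|\varphi'(\xi)-\varphi'(c)|\,(\beta-\alpha)\le(\beta-\alpha)^2\max_{[\alpha,\beta]}|\varphi''|. \tag{10}
$$

Write $w=w(X)\le w(X^0)$. All implied constants below are independent of $X$ and $x$. The ranges $t_j(X)$ and $s_j(X)$ have length $O(w)$ and lie in a fixed compact subset of $(0,\infty)$. By (10), both $Z_j$ and $Y_j$ equal $\ln H_j+O(w^2)$ on $X$.

Since $\ln H_j$ is bounded and Lipschitz on $X^0$, the ranges $Z_j(X)$ and $Y_j(X)$ have length $O(w)$ and lie in a fixed bounded interval. A second use of (10) gives

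$$
L_j=e^{Z_j}+O(w^2)=H_j+O(w^2),\qquad U_j=e^{Y_j}+O(w^2)=H_j+O(w^2).
$$

Summing with the weights $\delta_j$ proves the bound.

In Example 1, $H''(x)=6/(3-x)^3+12/x^3>2$ on $[1,2]$. Let $\Delta=H-H_X^L$, and let $m$ be the midpoint of $X$. Since $H_X^L$ is affine,

$$
\Delta(\underline x)+\Delta(\overline x)-2\Delta(m)\ge w^2/2.
$$

As $\Delta(m)\ge0$, the error at one endpoint is at least $w^2/4$. $\square$

## 6. Concluding Remarks

Under the positivity assumption (2), the Jiao–Chen relaxation converges because each of its lines takes a value and a slope from $\ln$ or $\exp$ at points of a shrinking interval. The positions of these points within the interval do not matter, and neither do the location and size of the largest gap. One argument therefore covers secants and tangents, both stages of the linearization, and both signs of the weights.
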